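# On the memory needed for navigational reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a navigation task, an agent must reach a goal although its actions are nondeterministic. One action and one flag per state are known to suffice for learning such tasks in the limit, whereas the known fast learners store a distance estimate for every state. We prove that this extra memory is necessary for every tabular learner that faces adversarial nondeterminism. On sufficiently large two-action tasks that are solvable in $H$ steps, a learner that may run into a cycle in at most $N$ trials needs $\log H-\log\log N\pm O(1)$ bits per state, and this many suffice. Finding reward once obeys a different law: when $H$ is small compared with the number $n$ of states, $\theta\log H$ bits per state give an optimal search time of $n^{\lceil 1/\theta\rceil\pm o(1)}$, for non-integer $1/\theta$. The lower bounds allow randomization, unlimited central memory, and updates of the whole table at every step.

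## 1 Introduction

A reinforcement learning agent usually keeps a table of numbers that estimate how much reward lies ahead of each state (Sutton and Barto, 1998). Ameloot and Van den Bussche (2015) asked how little of this machinery is needed for navigation. Their cycle-detection algorithm stores only an action and a visited flag per state, and draws a new action when it returns to a state. Under a fairness assumption, it eventually stops making cycles on every *reducible* task, that is, every task in which reward can be forced from all states. They left open how long learning takes.

This article addresses the question behind that one: can *any* learner be fast without numbers? We consider all *tabular* learners. Such a learner attaches a record to each state and distinguishes states only by their records. Its update rule is arbitrary, and it has a central memory of unlimited size. Let $n$ bound the number of states, and let $H$ bound the number of steps needed to force reward. Logarithms are in base two. For tasks with two actions and $n\ge 1000H^6$, we obtain two trade-offs.

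The first concerns learning over repeated trials. Let $n^4\le N\le 2^H$. To have at most $N$ trials that contain a cycle, the number of bits per state that must be kept between trials is

$$\log H-\log\log N\pm O(1)$$

(Corollary 4.6). Writing down the distance to the goal takes $\log H$ bits. So a learner with polynomially many cyclic trials can save only $\log\log n+O(1)$ bits over a table of distances, whatever its records mean. With a constant number of bits per state, $2^{\Omega(H)}$ cyclic trials are unavoidable.

The second concerns the search for the first reward. Suppose that $H=n^{o(1)}$ and $\log n=H^{o(1)}$, and fix $0<\theta<1$ with $1/\theta$ not an integer. With $\theta\log H$ bits per state, the optimal number of steps is

$$n^{\lceil 1/\theta\rceil\pm o(1)}$$

(Corollary 4.10). Thus any constant fraction of the bits of a distance suffices to *find* reward in polynomial time, while almost all of them are needed to *learn* the task in polynomially many cyclic trials.

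Both lower bounds come from one construction. The environment moves the agent away from the goal by exploiting a wrong action, but hides which action was wrong. The probability that this fails is exponentially small, and it stays so however often the construction is repeated.

Two assumptions matter. The learner cannot read the names of states. The environment resolves nondeterminism adaptively and knows the table, which is automatic when the table is determined by the visible play. We do not prove lower bounds for arbitrary data structures or for fixed transition probabilities.

**Outline.** Section 2 reviews related work and Section 3 defines tasks and learners. Section 4 contains the theorems and their proofs. Section 5 applies them to familiar algorithms, and Section 6 lists open problems.

## 2 Related Work

Our tasks are those of Ameloot and Van den Bussche (2015). The same authors later proved convergence of Value-Ramp, an algorithm that stores natural numbers (2016). Polynomial bounds with numerical values are known from real-time search: min-max LRTA\* (Koenig and Simmons, 1995) extends LRTA\* (Korf, 1990) to nondeterministic domains. Heger (1994) gave a worst-case version of Q-learning. Our search algorithm adds a rounding rule to this kind of update. When the objective is only to avoid bad events, Boolean flags suffice (Ameloot, 2016).

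The lower bounds that we know in real-time search concern particular algorithms, such as node counting (Koenig and Szymanski, 1999) and LRTA\* (Sturtevant and Bulitko, 2016). We are not aware of an earlier trade-off between time and record size that covers all update rules in nondeterministic domains.

Tabular learners resemble agents with whiteboards in anonymous graphs, where small whiteboards suffice to explore deterministic directed graphs (Fraigniaud and Ilcinkas, 2004). Time-space lower bounds for graph search in structured models go back to Cook and Rackoff (1980); see also Edmonds et al. (1999). Memory lower bounds without a structural restriction are known for other learning problems, including parity learning (Raz, 2016) and prediction with experts (Peng and Rubinstein, 2023). Adversaries that see an algorithm's memory are studied by Ajtai et al. (2022).

Our upper bounds borrow three ideas: cycling through actions as in the rotor-router model (Priezzhev et al., 1996), replacing a counter by rare random increments (Morris, 1978), and saving space by recomputation (Savitch, 1970).

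## 3 Tabular Navigational Learning

### 3.1 Tasks and Depth

A *task* is a tuple $T=(Q,Q_0,A,\mathit{rewards},\delta)$. Here $Q$ is a finite set of states, $Q_0\subseteq Q$ contains the start states, $A$ is a finite set of actions, and $\mathit{rewards}\subseteq Q\times A$. The nonempty set $\delta(q,a)\subseteq Q$ contains the possible successors of $q$ under $a$.

Let $L_1$ be the set of states that have a rewarding action, and let

$$L_{i+1}=L_i\cup\{q\mid \delta(q,a)\subseteq L_i\text{ for some }a\in A\}.$$

The task is *reducible* if every state is in some $L_i$. The least such $i$ is the *rank* of the state, and the largest rank is the *depth* of the task.

For each state $q$ of a reducible task we fix a *good action* $a^*(q)$. It is rewarding if $q$ has rank one, and otherwise it leads only to states of smaller rank. We write $\mathcal T(n,H,k)$ for the class of reducible tasks with at most $n$ states, depth at most $H$, and actions $0,\dots,k-1$, where $k\ge2$.

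### 3.2 Learners and Environments

A *tabular learner* has a countable set $\Sigma$ of *records* and a countable set of *control states*. Its *table* maps each task state to a record. Initially all states have the same blank record.

In a *step* at state $q$, the learner reads the record of $q$. From this record, its control state, and fresh coin tosses, it chooses

- a new control state;
- a new record for $q$;
- a *sweep*, which is a map $f:\Sigma\to\Sigma$ that is applied to the records of all other states; and
- an action $a$.

If $(q,a)$ is not rewarding, the *environment* selects the next state from $\delta(q,a)$. If it is rewarding, the learner is told so, and may change its control state and sweep the whole table once more. This ends the *trial*, and the environment selects a start state for the next one. The table and the control state carry over.

The learner may depend on $n$, $H$ and $k$, and need not be computable. The environment may randomize. It sees all earlier choices of the learner, but not its future coin tosses.

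A trial is *cyclic* if two of its steps take place at the same state. Following the good actions never gives a cyclic trial.

### 3.3 Width

**Definition 3.1.** A learner has *width* at most $B$ on a task if, in every environment, its table never contains more than $B$ distinct records. It has *long-term width* at most $B$ if this holds at the beginning of every trial.

Storing $b$ bits per state gives width at most $2^b$. Conversely, the control state can keep a numbered list of the records in use, so width $B$ can be implemented with $\log B+O(1)$ bits per state.

**Remark 3.2.** Long-term width places no limit on working memory. A learner can give a unique tag to each state it visits, remember the entire trial, and replace the tags by arbitrary records in the final sweep. Updates of earlier states, Monte Carlo backups and eligibility traces are therefore all covered. □

## 4 Results

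Section 4.1 develops the construction behind the lower bounds. Section 4.2 treats repeated trials, and Section 4.3 treats the first trial.

### 4.1 Hiding a Wrong Action

To move the agent away from the goal, the environment must wait for a wrong action. If the learner can tell where that happened, it corrects the action for good. We therefore lead the agent through states that all have the same record but lie at many different distances from the goal. The difficulty is to ensure that the learner cannot gradually sort these states by their good actions, even in exponentially many attempts.

**The task.** Let $H\ge6$ and $n\ge1000H^6$. Put $R=H-2$, and let $g$ be the largest even integer with $1+R+\frac92gR\le n$. Then

$$g\ge n/(5R)\ge 200R^5 .$$

The task $T_{n,H}$ has actions $0$ and $1$, and its states are arranged in *levels*:

- level $0$ contains the *goal*;
- each level $1,\dots,R$ contains one *landing*, $2g$ *doors* and $2g$ *carriers*;
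- level $R+1$ contains $gR/2$ *fillers*.

Every state has a *key* in $\{0,1\}$. On each level, half of the doors and half of the carriers have key $0$. The remaining keys are arbitrary.

Both actions of the goal are rewarding and lead to the goal, and there are no other rewards. At any other state, the action equal to the key can lead to any state on a lower level, and the other action can lead to any state at all. In particular, a *descent* to a lower level is always allowed. The start state is the landing on level $R$. A state on level $r$ has rank $r+1$, so $T_{n,H}\in\mathcal T(n,H,2)$.

For the rest of this subsection, fix integers $1\le B\le R$ and $s\ge1$.

**The ledger.** For a record $\rho$, let $X_{r,x}(\rho)$ be the number of carriers with level $r$, key $x$ and record $\rho$. Define $X'_{r,x}(\rho)$ likewise for doors, and let $F(\rho)$ be the number of fillers with record $\rho$.

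The environment keeps a *ledger* of nonnegative real numbers $M_r(\rho)$ and $M'_r(\rho)$, for $1\le r\le R$. These are the intended values of $X_{r,x}(\rho)$ and $X'_{r,x}(\rho)$, and they are the same for both keys. Initially each $M_r$ and each $M'_r$ has mass $g$ on the blank record.

A sweep $f$ moves the mass on each $\rho$ to $f(\rho)$. In certain steps, specified below, we *transfer* some mass: it is taken from the record that the learner reads and placed on the record that the learner writes, instead of being swept.

**Elevators.** An *elevator* consists of two records $\alpha,\gamma$ and levels

$$1\le\ell_s<\dots<\ell_1<u<h_s<\dots<h_1\le R .$$

Each sweep $f$ replaces $\alpha$ and $\gamma$ by $f(\alpha)$ and $f(\gamma)$. The *interior* of the elevator consists of the levels strictly between $u$ and $h_s$. Its *stock* is the minimum of $M'_u(\gamma)$ and all the numbers $M_{\ell_d}(\alpha)$ and $M_{h_d}(\alpha)$. It is *usable* if its stock is at least $g/(2B)$.

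**Rides.** A *ride* in a usable elevator consists of $s+1$ steps, at *positions* $0,\dots,s$. It can follow a step at any state above level $u$. Put

$$\lambda_d=(2/3)^d\quad(0\le d\le s),\qquad \eta_d=\tfrac45-\lambda_d\quad(1\le d\le s),\qquad \Delta=\frac{g}{20BR}.$$

All counts and ledger entries in the following description are taken at the beginning of the ride. The environment first checks that

$$|X_{r,x}(\alpha)-M_r(\alpha)|\le\Delta\quad\text{and}\quad|X'_{u,x}(\gamma)-M'_u(\gamma)|\le\Delta\qquad\text{for all }r,x.\tag{4.1}$$

If the check succeeds, the state at position $d$ will have the following distribution $\nu_d$.

- Under $\nu_0$, each door on level $u$ with record $\gamma$ has probability $1/(2M'_u(\gamma))$.
- Under $\nu_d$ with $d\ge1$, each carrier on level $\ell_d$ with record $\alpha$ has probability $\lambda_d/(2M_{\ell_d}(\alpha))$. Each carrier on level $h_d$ with record $\alpha$ has probability $\eta_d/(2M_{h_d}(\alpha))$. We call these carriers *low* and *high*, respectively. With the remaining probability, the outcome is "filler", and the environment takes any filler with record $\alpha$ that this ride has not yet used.

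The ledger is updated in the same way whichever states are drawn. At position $0$ we transfer $1/2$ in $M'_u$. At position $d\ge1$ we transfer $\lambda_d/2$ in $M_{\ell_d}$ and $\eta_d/2$ in $M_{h_d}$.

Doors, carriers and fillers will be visited only during rides. Consequently, for all $r$ and $\rho$,

$$X'_{r,0}(\rho)+X'_{r,1}(\rho)=2M'_r(\rho),\qquad F(\rho)+\sum_{r,x}X_{r,x}(\rho)=\frac52\sum_rM_r(\rho).\tag{4.2}$$

Indeed, these identities hold initially and are preserved by sweeps. Position $0$ moves one unit on both sides of the first identity. Each later position moves one unit on both sides of the second, because $\frac52(\lambda_d+\eta_d)/2=1$.

We verify that the distributions are well defined when (4.1) holds. By (4.2), $\nu_0$ has total mass one. The number $\Delta$ is at most a tenth of the stock. So, for each key, the doors, low carriers and high carriers with that key have total probability within ten percent of $1/2$, $\lambda_d/2$ and $\eta_d/2$, respectively. The filler probability therefore lies between $0.12$ and $0.28$. There are enough fillers, since (4.1) and (4.2) give

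$$F(\alpha)\ \ge\ \frac12\sum_rM_r(\alpha)-2R\Delta\ \ge\ \Big(\frac s2-\frac1{10}\Big)\frac gB\ \ge\ s .$$

**Lemma 4.1.** Assume (4.1). For each $0\le d<s$ and each action $a$, there is a coupling of $\nu_d$ and $\nu_{d+1}$ in which the second state is always a possible successor of the first under $a$.

*Proof.* Arrange the outcomes of $\nu_d$ along the unit interval in three groups:

1. doors and low carriers with key $a$;
2. high carriers with key $a$, and the outcome "filler";
3. doors and carriers with key $1-a$.

Arrange the outcomes of $\nu_{d+1}$ in the order low, high, filler. Use one uniform point of the interval to select both outcomes.

Group 1 has mass at most $0.55\lambda_d$, and the low outcomes of $\nu_{d+1}$ have mass at least $0.9\lambda_{d+1}=0.6\lambda_d$. So group 1 is always followed by a low carrier, which is a descent.

Group 3 has mass at least $0.36>0.28$, so a filler can only follow group 3. Group 2 is therefore followed by a carrier on level $\ell_{d+1}$ or $h_{d+1}$, which is again a descent. After group 3, every successor is allowed. □

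The environment draws the door from $\nu_0$. After each action at a position $d<s$, it draws the next state from the corresponding coupling, conditioned on the current outcome. The ride *fails* if (4.1) is violated or if the state at position $s$ is low. After a failure the environment behaves arbitrarily. A ride that does not fail ends on level $h_s$ or higher.

A *plan* is a deterministic rule that tells the environment what to present next: a landing, the goal, or a ride in a usable elevator. It may use the ledger and the learner's past choices, but not the identities of the states drawn in rides. As long as no ride fails, each item must be entered by a descent or be the start state of a new trial.

**Lemma 4.2.** For every learner, every plan and every $N$, the probability that one of the first $N$ rides fails is at most $3N(2/3)^s$.

*Proof.* It suffices to prove the bound for each fixed outcome of the learner's coins. The remaining randomness is that of the environment.

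**Part 1: The learner sees a fixed sequence.** At position $0$ the learner reads $\gamma$. At every later position it reads $\alpha$, as modified by the sweeps since the ride began, because the states of a ride are distinct. The records of landings and of the goal are determined by earlier writes and sweeps. None of this depends on which states are drawn.

By induction, the learner's choices, the ledger and the decisions of the plan form one fixed sequence, which the run follows until the first failure. In particular, the actions within a ride are fixed. So, conditioned on any history before a ride that passes its check, position $d$ has distribution exactly $\nu_d$.

**Part 2: Counts stay close to the ledger.** Consider a ride that is reached without earlier failure with positive probability, and let $E$ be the event that it is so reached. Fix a record $\rho$. Let $G$ be the set of the $g$ carriers with a given level and key. The argument for doors is identical. At the beginning of the ride, let $X$ be the number of states of $G$ with record $\rho$, and let $M$ be the corresponding ledger entry. We claim that

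$$\mathbb E\big[z^X\mathbf 1_E\big]\le\big(1+(z-1)M/g\big)^g\qquad\text{for all }z>0.\tag{4.3}$$

Divide the time before this ride into the items $1,\dots,t$ of the plan. Let $f_i$ be the composition of the sweeps during item $i$, including the final sweep if the item ends a trial.

Suppose that item $i$ is a ride that can draw from $G$. It can do so at only one position. Let $\alpha_i$ be the record that an eligible state has before the ride, let $p_i$ be the probability of each eligible state, and let $\beta_i$ be the record that the state at this position has after the ride. For all other items put $p_i=0$ and choose $\alpha_i,\beta_i$ arbitrarily. By Part 1, all these data are fixed.

Consider a Markov chain $Y_0,\dots,Y_t$ on records that starts at the blank record. If $Y_{i-1}=\alpha_i$, then $Y_i=\beta_i$ with probability $p_i$. In all other cases $Y_i=f_i(Y_{i-1})$. The amount transferred in the ledger is $p_i$ times the entry for $\alpha_i$. Hence the ledger for $G$ after item $i$ is $g$ times the distribution of $Y_i$. In particular, $\Pr[Y_t=\rho]=M/g$.

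For a record $\sigma$, let $P_i(\sigma)$ be the probability that the chain, started in $\sigma$ at time $i$, is in $\rho$ at time $t$. Put $\varphi_i(\sigma)=1+(z-1)P_i(\sigma)>0$. Let $\tau_i$ be the table after item $i$, and define

$$W_i=\prod_{q\in G}\varphi_i(\tau_i(q))$$

if none of the first $i$ items has failed, and $W_i=0$ otherwise.

Condition on a history before item $i$. If there was an earlier failure, or if item $i$ violates its check, then $W_i=0$. Otherwise, let $j$ states of $G$ have record $\alpha_i$. With probability $jp_i$ exactly one of them moves to $\beta_i$, and otherwise none does. All other states of $G$ follow $f_i$. With $y=\varphi_i(\beta_i)/\varphi_i(f_i(\alpha_i))$, Bernoulli's inequality gives

$$
\begin{aligned}
\mathbb E[W_i\mid\text{history}]
&\le\big(1+jp_i(y-1)\big)\prod_{q\in G}\varphi_i\big(f_i(\tau_{i-1}(q))\big)\\
&\le\big(1+p_i(y-1)\big)^j\prod_{q\in G}\varphi_i\big(f_i(\tau_{i-1}(q))\big)=W_{i-1}.
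\end{aligned}
$$

The last equality is the one-step recurrence for $P_{i-1}$. So $\mathbb E[W_t]\le W_0$, which is (4.3).

**Part 3: The failure probability.** Hoeffding's lemma (1963) states that $1+(e^x-1)p\le e^{px+x^2/8}$ for all real $x$ and all $p\in[0,1]$. Apply it to (4.3) with $z=e^{\pm4\Delta/g}$. By Markov's inequality,

$$\Pr\big[E\text{ and }|X-M|>\Delta\big]\le2e^{-2\Delta^2/g}=2e^{-g/(200B^2R^2)}\le2e^{-R}.$$

The check (4.1) involves $2R+2$ counts. Since $R\ge4$, and $s\le R/2$ whenever an elevator exists,

$$(4R+4)e^{-R}\le(2/3)^{R/2}\le(2/3)^s.$$

If the check succeeds, position $s$ is low with probability at most $1.1(2/3)^s$. So each ride is the first to fail with probability at most $3(2/3)^s$. □

Bounded width enters only through the next lemma.

**Lemma 4.3.** Suppose that no ride has failed and that the table contains at most $B$ distinct records. Let $w\ge0$, and let $I\subseteq\{1,\dots,R\}$ be an interval of at least $B(w+2s+1)$ levels. Then one can find, from the ledger alone, an elevator within $I$ with stock at least $g/B$ and at least $w$ interior levels.

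*Proof.* By (4.2), the ledger has no mass on records that are absent from the table. So each $M_r$ and each $M'_r$ gives mass at least $g/B$ to some record of the table. By the pigeonhole principle, one record $\alpha$ satisfies $M_r(\alpha)\ge g/B$ for at least $w+2s+1$ levels $r\in I$. Use the lowest $s$ of these as the levels $\ell_d$, the next one as $u$, and the highest $s$ as the levels $h_d$. Finally, choose $\gamma$ with $M'_u(\gamma)\ge g/B$. □

A ride decreases the stock of its own elevator by at most $1/2$. Sweeps, and rides that use other levels, do not decrease it. So an elevator from Lemma 4.3 remains usable for $\lfloor g/B\rfloor$ rides, provided that all other rides in the meantime use elevators within its interior.

### 4.2 Learning to Avoid Cycles

**Theorem 4.4.** Let $H\ge6$ and $n\ge1000H^6$, and let $B,s\ge1$ be integers with $B(2s+2)\le H-2$. For every learner with long-term width at most $B$ on $T_{n,H}$, there is an environment in which, for every $N$, the first $N$ trials all terminate and are cyclic with probability at least

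$$1-3N(2/3)^s .$$

*Proof.* At the beginning of each trial, apply Lemma 4.3 with $I=\{1,\dots,R\}$ and $w=1$. Let $c$ be a landing in the interior of the resulting elevator. Present the start state, then $c$, then one ride, then $c$ again, and then the goal.

If the ride does not fail, every item after the first is entered by a descent, and $c$ is visited twice. Now apply Lemma 4.2. □

For the matching upper bound, the learner stores each distance only up to a block of $m$ consecutive values. It has no room to count within a block, so it uses a biased coin instead.

**Theorem 4.5.** For all $n,H,k$, all integers $m\ge1$ and all $0<\varepsilon<1$, there is a learner with long-term width at most $k\lceil H/m\rceil$ that satisfies the following on every task of $\mathcal T(n,H,k)$ and in every environment. Every trial terminates within $n+kn(H+1)^2$ steps. With probability at least $1-\varepsilon$, the total number of cyclic trials is at most

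$$4n^2Hk^m/\varepsilon^2 .$$

*Proof.* Put $C=\lceil H/m\rceil$ and $p=\varepsilon/(2nk^m)$.

**Part 1: The learner.** Between trials, each state $q$ stores a block number $v(q)\in\{0,\dots,C-1\}$ and an action $\pi(q)$. Both are initially zero. In a trial, the learner follows $\pi$. If no state is revisited, nothing changes.

Otherwise, consider the first cycle that is closed, and let $Z$ be the set of its states that have the smallest block number. The learner finishes the trial by running the algorithm of Theorem 4.9, with $D=1$ and $K=H+1$, in a temporary part of the records. This gives the bound on the length of a trial.

At the end of such a trial, the learner advances $\pi(q)$ by one, modulo $k$, for each $q\in Z$. It then tosses one coin that shows heads with probability $p$. On heads, it replaces $v(q)$ by $\min(v(q)+1,C-1)$ for each $q\in Z$.

**Part 2: Few trials are critical.** Call a state $q$ *placed* if $\mathrm{rank}(q)\le m(v(q)+1)$. Call a cyclic trial *critical* if $Z$ contains a placed state. A *mishap* is heads in a critical trial. Until the first mishap, placed states keep their block numbers, and

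$$\mathrm{rank}(q)>m\,v(q)\qquad\text{for all }q.\tag{4.4}$$

For a placed state $q$, define

$$e(q)=m(v(q)+1)-\mathrm{rank}(q)\in\{0,\dots,m-1\},\qquad d(q)=(a^*(q)-\pi(q))\bmod k .$$

Let $\Psi$ be the sum of $d(q)k^{e(q)}$ over all placed states. We show that advancing the actions in a critical trial decreases $\Psi$, up to and including the trial of the first mishap.

Let $q\in Z$ be placed with $d(q)=0$, and let $q'$ follow $q$ on the cycle. The action taken at $q$ was good and not rewarding. So, by (4.4),

$$m\,v(q')<\mathrm{rank}(q')<\mathrm{rank}(q)\le m(v(q)+1).$$

Hence $v(q')\le v(q)$. It follows that $q'\in Z$, that $q'$ is placed, and that $e(q')>e(q)$.

The placed states of $Z$ therefore split into disjoint paths along the cycle. On each path $e$ increases strictly, the last state has $d>0$, and all other states have $d=0$. If the last state has exponent $e$, advancing the actions on the path changes $\Psi$ by at most

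$$-k^e+(k-1)(1+k+\dots+k^{e-1})=-1 .$$

The potential $\Psi$ is nonnegative. Each state adds to it only once, either initially or when it becomes placed, and it adds less than $k^m$. So there are at most $nk^m$ critical trials up to and including the first mishap. The coin is tossed after $Z$ is determined, so a mishap occurs with probability at most $pnk^m=\varepsilon/2$.

**Part 3: Few trials are cyclic.** A state that is not placed has $v(q)<C-1$. So, if there is no mishap, every head increases a block number, and there are fewer than $nC$ heads altogether.

In an infinite sequence of tosses, the expected time of the $nC$-th head is $nC/p$. By Markov's inequality, this time exceeds $2nC/(p\varepsilon)$ with probability at most $\varepsilon/2$. There is one toss per cyclic trial, and $2nC/(p\varepsilon)\le4n^2Hk^m/\varepsilon^2$. □

Let $B^*(n,H,N)$ be the least long-term width of a learner that, on every task of $\mathcal T(n,H,2)$ and in every environment, terminates all trials and has at most $N$ cyclic trials with probability at least $2/3$.

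**Corollary 4.6.** If $H\ge6$, $n\ge1000H^6$ and $n^4\le N\le2^H$, then, with absolute implied constants,

$$B^*(n,H,N)=\Theta\!\left(\frac H{\log N}\right).$$

*Proof.* For $s=\lceil2\log(9N)\rceil$ we have $3(N+1)(2/3)^s<2/3$. So Theorem 4.4, applied to $N+1$ trials, gives $B^*>(H-2)/(2s+2)$.

Conversely, apply Theorem 4.5 with $\varepsilon=1/3$ and $m=\lfloor(\log N)/4\rfloor$. Then $1\le m\le H$ and $36n^2H2^m\le n^3N^{1/4}\le N$. So $B^*\le2\lceil H/m\rceil$. □

**Remark 4.7.** The cyclic trials of Theorem 4.4 can also be made long. For any $j\le n/(5HB)$, the environment can repeat the ride and the return to $c$ a total of $j$ times per trial. The failure probability is then at most $3jN(2/3)^s$. Taking $j=H^2$ makes each of these trials last more than $H^2$ steps, although the good actions need at most $H$. □

### 4.3 Finding the First Reward

A new trial returns the agent to the top level at no cost to the environment. Within a single trial, every ascent must be paid for with a ride. This leads to a different trade-off. Here we bound the width at all times.

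**Theorem 4.8.** Let $B,D\ge2$ be integers, and suppose that $n\ge1000H^6$ and $H\ge20DB^{D-1}\log n$. For every learner with width at most $B$ on $T_{n,H}$, there is an environment in which, with probability at least $1-1/n$, the number of steps in the first trial is at least

$$J=\left\lfloor\frac n{5HB}\right\rfloor^{D}.$$

*Proof.* Put $s=\lceil2(D+1)\log n\rceil\le3D\log n+1$. Define $w_1=0$ and $w_{j+1}=B(w_j+2s+1)$. Then

$$w_D+2s+1=(2s+1)(1+B+\dots+B^{D-1})\le6sB^{D-1}\le R .$$

Consider an elevator with stock at least $g/B$ and at least $w_j$ interior levels. A *tour of order $j$* in this elevator repeats the following $\lfloor g/B\rfloor$ times:

1. Take a ride in the elevator.
2. If $j>1$, use Lemma 4.3 to find a new elevator within its interior, having at least $w_{j-1}$ interior levels, and take a tour of order $j-1$ in that one.

Suppose that no ride fails. Step 1 ends above the interior, so the inner tour can begin. The inner tour ends within or above the interior, so the next ride in the outer elevator can begin. Inner rides transfer no mass on the levels of the outer elevator, which therefore remains usable. Thus a tour is a valid plan. It contains at least $\lfloor g/B\rfloor^j$ rides and never visits the goal.

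After the first step at the start state, all doors and carriers still share one record. So there is an elevator with stock $g$ and $R-2s-1\ge w_D$ interior levels. Take a tour of order $D$ in it. This tour has at least $J$ rides, because $g\ge n/(5H)$. By Lemma 4.2, one of the first $J$ rides fails with probability at most

$$3J(2/3)^s\le n^D\cdot n^{-(D+1)}=1/n .\qquad\square$$

The matching learner stores distances precisely when they are close to the distance of its current state, and more coarsely when they are farther away.

**Theorem 4.9.** Let $K\ge2$ and $D\ge1$ be integers with $K^D>H$. There is a deterministic learner that, on every task of $\mathcal T(n,H,k)$, has width at most $DK(D+1)^k+1$ and terminates every trial within $(knK^2)^D$ steps, in every environment.

*Proof.* Write the integers $0,\dots,K^D-1$ in base $K$, with digit positions $D-1,\dots,0$. Let $\mathrm{pos}(v,w)$ be the highest position where $v$ and $w$ differ, or $0$ if $v=w$. Let $\mathrm{next}_j(w)$ be the least multiple of $K^j$ that is greater than $w$.

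Let $\lfloor w\rfloor_v$ be obtained from $w$ by setting all digits below $\mathrm{pos}(v,w)$ to zero. For fixed $v$, this rounding partitions the integers into at most $DK$ *cells*, and maps each cell to its least element. Every cell is an *aligned* interval, meaning that it has the form $[c,c+K^i)$ with $K^i$ dividing $c$. The rounding is monotone and fixes $v$.

**Part 1: The learner.** The record of $q$ contains an integer $U(q,a)$ for each action $a$. All entries are zero at the beginning of a trial. Write $V(q)=\min_aU(q,a)$.

At a state $q$, the *focus* is $v=V(q)$, and the learner takes an action $a$ with $U(q,a)=v$. If this action is not rewarding and leads to $q'$, the learner does the following.

1. If $V(q')\ge v$, set $U(q,a)$ to $\mathrm{next}_j(v)$, where $j=\mathrm{pos}(v,V(q'))$.
2. Let $v'$ be the value of $V(q')$ after operation 1. Replace every entry $w$ of the table by $\lfloor w\rfloor_{v'}$.

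The new focus is $v'$. Both operations can be carried out in the step at $q'$, by writing and sweeping, if the learner leaves a tag on the state it has just left. At each choice of action, all entries are fixed by the rounding for the current focus.

We have the invariant $U(q,a^*(q))\le\mathrm{rank}(q)-1$. Indeed, the value written in operation 1 is at most $V(q')+1\le\mathrm{rank}(q')$, and operation 2 only decreases entries. The same inequality shows that all entries are at most $H<K^D$.

**Part 2: Width.** We claim that each $U(q,a)$ equals $V(q)$ or $\mathrm{next}_j(V(q))$ for some $0\le j<D$.

Operation 1 writes an entry of this form. If it raises $V(q)$ from $v$ to $\tilde v$, then every entry $\mathrm{next}_j(v)>\tilde v$ of $q$ equals $\mathrm{next}_j(\tilde v)$. So the claim is preserved.

For operation 2, let $[c,c+K^i)$ be the cell containing $V(q)$, and consider an entry $w=\mathrm{next}_j(V(q))$. If $w$ is in this cell, it is rounded to $c$, as is $V(q)$. Otherwise, $w=\mathrm{next}_{\max(i,j)}(c)$. The aligned interval of length $K^{\max(i,j)}$ that contains $c$ is a union of cells, because aligned intervals are nested or disjoint. So $w$ is the least element of a cell and does not change. This proves the claim.

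There are at most $DK$ possible values of $V(q)$, and then at most $D+1$ possibilities for each entry. The tag adds one record.

**Part 3: Termination.** We use the following observation. Suppose that $w=\lfloor w\rfloor_v$ and $\mathrm{pos}(v,v')\le i$. Then $\lfloor w\rfloor_{v'}$ agrees with $w$ in all positions from $i$ upward. This is immediate if $\mathrm{pos}(v',w)\le i$. Otherwise $\mathrm{pos}(v',w)=\mathrm{pos}(v,w)$, and the rounding changes nothing.

Let $S_i$ be the sum of the digits at position $i$ over all entries of the table, and let $v_i$ be the digit of the focus at that position. We show that each non-rewarding transition increases the vector

$$(S_{D-1},-v_{D-1},\ \dots,\ S_0,-v_0)$$

in lexicographic order.

Suppose first that $V(q')<v$, and let $i=\mathrm{pos}(v,v')$. By the observation, no component before $-v_i$ changes, and $-v_i$ increases.

Suppose next that $V(q')\ge v$. Let $w=\mathrm{next}_j(v)$ be the new entry, and let $i=\mathrm{pos}(v,w)\ge j$. Then $w$ agrees with $v$ above position $i$, has digit $v_i+1$ at position $i$, and is zero below it. In particular, $w=\lfloor w\rfloor_v$. Also $\mathrm{pos}(v,v')\le i$: if $q'\ne q$ then this position is $j$, and if $q'=q$ then $v\le v'\le w$. By the observation, no component before $S_i$ changes, and $S_i$ increases by one.

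Each $S_i$ takes at most $knK$ values and each $v_i$ takes at most $K$. The steps of a trial have distinct vectors, so there are at most $(knK^2)^D$ of them. □

**Corollary 4.10.** Fix $0<\theta<1$ such that $1/\theta$ is not an integer. Let $n\to\infty$, with $H=n^{o(1)}$ and $\log n=H^{o(1)}$. The least number of steps within which a learner of width at most $H^\theta$ can guarantee a first reward with probability at least $2/3$, on all of $\mathcal T(n,H,2)$ and in every environment, is

$$n^{\lceil1/\theta\rceil\pm o(1)} .$$

*Proof.* Let $D=\lceil1/\theta\rceil$. Since $\theta(D-1)<1$, Theorem 4.8 applies with $B=\lfloor H^\theta\rfloor$ for large $n$, and gives $n^{D-o(1)}$ steps. Since $1/D<\theta$, Theorem 4.9 with $K=\lfloor H^{1/D}\rfloor+1$ gives width at most $H^\theta$ for large $n$, and $n^{D+o(1)}$ steps. □

**Remark 4.11.** The lower bounds survive if up to $n/(5H)$ exceptional states carry arbitrary records, while all other states share $B$ records. By (4.2), the additional records receive mass at most $g/2$ from each $M_r$ and each $M'_r$. So Lemma 4.3, and with it Theorems 4.4 and 4.8, hold with $2B$ in place of $B$. This covers learners that also maintain a replay buffer or an exact model on that many states. □

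## 5 Examples

### 5.1 Cycle Detection

With two actions, the cycle-detection algorithm has long-term width at most three: a state holds an action, or it is blank until a random initial action is drawn. By Theorem 4.4, it can be forced to make $2^{\Omega(H)}$ cyclic trials. Fairness does not prevent this, because it constrains no finite part of a run.

The same bound holds for every modification that keeps a constant number of bits per state between trials. Blaming other states on the cycle, letting the working memory fade, or following a global exploration schedule cannot make the algorithm polynomial.

### 5.2 Values of Limited Precision

Consider Q-learning or Sarsa with two actions and a uniform initial table, keeping $b$ bits per state-action pair between trials. The long-term width is at most $4^b$, whatever the step sizes, rounding rule and exploration rule. By the lower bound in Corollary 4.6, polynomially many cyclic trials require $2b\ge\log H-\log\log n-O(1)$.

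### 5.3 Agents with Whiteboards

Take $H=\lfloor(n/1000)^{1/6}\rfloor$. By Theorem 4.8, an agent that writes a constant number of bits at each state can be kept from the goal for $n^{\Omega(\log n)}$ steps, even if its own memory is unlimited.

Theorem 4.9 with $K=2$ reaches the goal in $n^{O(\log n)}$ steps, using sweeps and $O(\log\log n)$ bits per state. With that same number of bits, Theorem 4.4 shows that learning the task requires $2^{n^{1/6-o(1)}}$ cyclic trials.

## 6 Conclusion and Further Work

For tabular learners facing adversarial nondeterminism, the three natural goals of navigation have different costs. Convergence in the limit needs a constant number of bits per state. Finding reward in polynomial time needs an arbitrarily small constant fraction of the bits of a distance. Learning with polynomially many cyclic trials needs almost all of them.

**Arbitrary Data Structures.** Our proof uses the fact that states with equal records are indistinguishable to the learner. It is open whether a learner that reads state names, and has $O(n)$ bits of memory in total, can have polynomially many cyclic trials on all reducible two-action tasks.

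**Weaker Environments.** The environment chooses its elevators by looking at the table. It is open whether records written with secret randomness help against an environment that sees only the play. The corresponding question for fixed transition probabilities is also open.

**Deterministic Learners.** The learner of Theorem 4.5 relies on a coin that the environment cannot predict. We do not know whether a deterministic learner can attain the trade-off of Corollary 4.6.

## References

Ajtai, M., Braverman, V., Jayram, T. S., Silwal, S., Sun, A., Woodruff, D. P., and Zhou, S. (2022). The white-box adversarial data stream model. In *PODS*.

Ameloot, T. J. (2016). On avoidance learning with partial observability. arXiv:1605.04691.

Ameloot, T. J. and Van den Bussche, J. (2015). On the convergence of cycle detection for navigational reinforcement learning. arXiv:1511.08724.

Ameloot, T. J. and Van den Bussche, J. (2016). Learning with Value-Ramp. arXiv:1608.03647.

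Cook, S. A. and Rackoff, C. W. (1980). Space lower bounds for maze threadability on restricted machines. *SIAM Journal on Computing*, 9(3).

Edmonds, J., Poon, C. K., and Achlioptas, D. (1999). Tight lower bounds for st-connectivity on the NNJAG model. *SIAM Journal on Computing*, 28(6).

Fraigniaud, P. and Ilcinkas, D. (2004). Digraphs exploration with little memory. In *STACS*.

Heger, M. (1994). Consideration of risk in reinforcement learning. In *ICML*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Koenig, S. and Simmons, R. G. (1995). Real-time search in non-deterministic domains. In *IJCAI*, pages 1660–1667.

Koenig, S. and Szymanski, B. (1999). Value-update rules for real-time search. In *AAAI*.

Korf, R. E. (1990). Real-time heuristic search. *Artificial Intelligence*, 42.

Morris, R. (1978). Counting large numbers of events in small registers. *Communications of the ACM*, 21(10).

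Peng, B. and Rubinstein, A. (2023). Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673.

Priezzhev, V. B., Dhar, D., Dhar, A., and Krishnamurthy, S. (1996). Eulerian walkers as a model of self-organized criticality. *Physical Review Letters*, 77.

Raz, R. (2016). Fast learning requires good memory: A time-space lower bound for parity learning. In *FOCS*.

Savitch, W. J. (1970). Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2).

Sturtevant, N. R. and Bulitko, V. (2016). Scrubbing during learning in real-time heuristic search. *Journal of Artificial Intelligence Research*, 57:307–343.

Sutton, R. S. and Barto, A. G. (1998). *Reinforcement Learning: An Introduction*. MIT Press.
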